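# Euclidean Interpolation Can Require Nearly a Full Belief Grid in Constrained POMDPs with Small Cost Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The CALP algorithm of Poupart et al. (2015) approximates a constrained POMDP by a linear program over a finite set of beliefs. It interpolates all other beliefs by minimizing squared Euclidean distance. We ask how many beliefs are needed, under the best possible placement, to bring the resulting upper bound within $\epsilon$ of the optimal value. Fix the discount factor and the number of states $d+1\ge3$. We construct problems with one constraint, whose cost bound is polynomially small in $\epsilon$, that need $\tilde\Omega(\epsilon^{-(d-3/4)})$ beliefs. With other interpolation weights, $O(1/\epsilon)$ beliefs make the linear program exact on the same problems. The lower bound is nearly tight. For all problems with rewards and costs in $[0,1]$, a costless action, and cost bounds at least a fixed power of $\epsilon$, Euclidean weights need only $\tilde O(\epsilon^{-d})$ beliefs, and the best weights need only $\tilde O(\epsilon^{-d/2})$. A weaker separation holds with a constant cost bound.

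## 1 Introduction

Constrained partially observable Markov decision processes (CPOMDPs) model agents that maximize reward under uncertainty while keeping expected costs below given bounds (Isom, Meyn, and Braatz 2008). These bounds are often small, as when they limit the probability of a crash or a system failure. The CALP algorithm (Poupart et al. 2015) approaches such problems by linear programming over a finite set of beliefs. Each successor belief is replaced by the convex combination of stored beliefs with the least mean squared Euclidean distance to it. This rule is convenient because it does not depend on the unknown tradeoff between rewards and costs. The linear program bounds the optimal value from above, and beliefs are added until the bound is close to the value of the extracted controller. The algorithm allows any method of generating beliefs, so it is natural to ask how much a better method could achieve.

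We show that, in the worst case, no method can do much better than a full grid. For every fixed number $d+1\ge3$ of states, we construct CPOMDPs on which every belief set that gives accuracy $\epsilon$ has size $\tilde\Omega(\epsilon^{-(d-3/4)})$. The cause is the interpolation rule, since with different weights $O(1/\epsilon)$ beliefs give the exact value. The problems have one observation, one constraint, $O(\epsilon^{-2})$ actions and a cost bound of at least $\epsilon^{O(2^d)}$. For the class of problems with a costless action and cost bounds at least polynomial in $\epsilon$, we also prove upper bounds of $\tilde O(\epsilon^{-d})$ for Euclidean weights and $\tilde O(\epsilon^{-d/2})$ for the best weights. Thus, for large $d$, the Euclidean rule nearly doubles the worst-case exponent.

The proof turns the stored beliefs against the algorithm. If a transition adds a little probability to some rare states, Euclidean interpolation must stay close to the stored belief that it came from. It therefore preserves coordinates that no longer affect the value. Repeating this at decreasing scales forces the belief set to record a whole sequence of past actions.

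Our lower bounds concern the accuracy of the upper bound, on which CALP's stopping rule depends. They do not say that the controllers found earlier are poor.

## 2 Background

A CPOMDP has finite sets of states $S$, actions and observations, a reward function $R$, cost functions $C_k$ with bounds $c_k$, a discount factor $\gamma\in(0,1)$ and an initial belief $b_0$. Write $V_R^\pi$ and $V_{C_k}^\pi$ for the expected discounted totals of a policy $\pi$, which may be randomized and history dependent. The optimal value $V^*$ is the supremum of $V_R^\pi$ subject to $V^\pi_{C_k}\le c_k$ for all $k$.

We call a CPOMDP *normal* if its rewards and costs lie in $[0,1]$, its bounds are positive, and some action has zero costs in every state. Throughout, $d=|S|-1$ and $H=1/(1-\gamma)$. Asymptotic notation in $\epsilon$ treats $d$ and $\gamma$ as fixed, and a tilde hides powers of $\log(1/\epsilon)$. Inequalities between vectors hold coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

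A *belief set* $\hat B$ is a finite set of beliefs that contains $b_0$ and the corners $e_s$, $s\in S$. Its members need not be reachable. *Weights* assign to each belief $x$ a distribution $w(\cdot,x)$ on $\hat B$ with mean $x$. They define an approximate MDP on $\hat B$, in which each Bayesian update $x$ is replaced by a draw from $w(\cdot,x)$.

The linear program of CALP computes the optimal constrained value $\hat V$ of this finite MDP over all randomized, history dependent policies (Altman 1999). We call $\hat V-V^*$ the *gap*. It is nonnegative (Poupart et al. 2015, Thm. 1). CALP uses *Euclidean weights*, which solve

$$\min_{w(\cdot,x)}\ \sum_{q\in\hat B}w(q,x)\,\|q-x\|^2 \tag{1}$$

over the distributions with mean $x$. All our results hold however ties in (1) are broken.

Let $N_E(\epsilon)$ be the least size of a belief set that has gap at most $\epsilon$ with Euclidean weights. Let $N_*(\epsilon)$ be the least size when any weights are allowed. CALP stops when its controller $\pi$ satisfies $\hat V-V_R^\pi\le\epsilon$. A feasible $\pi$ has $V^\pi_R\le V^*$, so CALP cannot stop with a feasible controller before it holds $N_E(\epsilon)$ beliefs.

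For any distribution of $q$ with mean $x$, and any point $y$,

$$E\|q-y\|^2=E\|q-x\|^2+\|x-y\|^2. \tag{2}$$

Hence Euclidean weights also minimize $E\|q-y\|^2$. This gives the only property of (1) that our lower bounds use.

**Lemma 1.** *Let $p\in\hat B$ and $\theta\in[0,1]$, and let $x\ge(1-\theta)p$ be a belief. If $q$ is drawn from the Euclidean weights of $x$, then $E\|q-p\|^2\le2\theta$.*

*Proof.* The vector $x-(1-\theta)p$ is nonnegative and has mass $\theta$. So one feasible distribution puts weight $1-\theta$ on $p$ and total weight $\theta$ on corners. Since $\|e_s-p\|^2\le2$, the claim follows from (2) with $y=p$. □

## 3 Write–Guess Problems

We first describe a family of CPOMDPs whose gap has a simple formula. A *write–guess system* consists of an initial belief, a number $L>0$ and two finite sets.

- The *guesses* are affine functions $\alpha(b)=r_\alpha-\ell_\alpha\cdot b$ with $0\le r_\alpha\le L$ and $\ell_\alpha\ge0$. One guess has $r_\alpha=0$ and $\ell_\alpha=0$. Let $f(b)=\max_\alpha\alpha(b)$, so that $0\le f\le L$.
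- The *writes* are stochastic matrices $W$ on $S$. For each $W$, we require $f(bW)$ to have the same value $f_W$ for all beliefs $b$.

The associated CPOMDP has one observation and one constraint. An action is a triple $(\alpha,W,\beta)$ with $\beta\in\{0,1\}$, and its transition matrix is $W$. With $\kappa=1/(L+\max_{\alpha,s}\ell_\alpha(s))$, its reward, its cost in state $s$ and the cost bound are

$$R=\frac{r_\alpha+\gamma(L-f_W)+\beta L}{3L},\qquad C=\kappa\,(\ell_\alpha(s)+\beta L),\qquad c=\kappa LH. \tag{3}$$

This CPOMDP is normal. The bit $\beta$ converts unused budget into reward at a fixed rate. Rewards do not depend on the state, so partial observability matters only through the constraint.

**Lemma 2.** *For any belief set and any weights,*

$$\hat V-V^*=\frac1{3L}\,\sup\ \sum_{\tau\ge1}\gamma^\tau\,E\big[f(b_\tau)-f_{W_{\tau-1}}\big]. \tag{4}$$

*Here $b_{\tau+1}$ is drawn from $w(\cdot,b_\tau W_\tau)$, and the supremum is over all policies for choosing the writes $W_\tau$. Every term of the sum is nonnegative.*

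*Proof.* Take a policy of the approximate MDP, and let $G$ be the sum in (4) for its writes. By (3) and $\alpha\le f$,

$$3LV_R-V_C/\kappa=E\sum_{\tau\ge0}\gamma^\tau\big[\alpha_\tau(b_\tau)+\gamma(L-f_{W_\tau})\big]\le f(b_0)+\gamma LH+G.$$

If the policy is feasible, it follows that

$$3LV_R\le f(b_0)+(1+\gamma)LH+G. \tag{5}$$

Every policy for the writes extends to a feasible policy with equality in (5). Always choose a guess that is maximal at $b_\tau$. Then $\alpha_\tau(b_\tau)\ge0$, so $\ell_{\alpha_\tau}\cdot b_\tau\le L$, and the guesses use at most the budget $c$. Now draw the bits $\beta$ independently, with the probability that makes $V_C=c$.

The same argument applies to the true problem, where $b_{\tau+1}=b_\tau W_\tau$ and hence $G=0$. Subtracting gives (4). The terms are nonnegative by Jensen's inequality. □

## 4 Lower Bound on the Belief Set

The construction has $J\ge2$ levels and $m\ge1$ parallel tracks. The strongest exponent comes from $m=1$, and the reader may keep that case in mind. Larger $m$ allows a larger cost bound for the same number of states. Let $h\ge2$ be even and set

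$$n=4^h,\qquad \eta=\frac1{4h^2n},\qquad d=mJ,\qquad L=24d.$$

On each track, level $j$ writes one of $M_j$ symbols into a set of coordinates $D_j$, where

$$M_1=n^{1/2},\quad M_2=n^{3/4},\quad M_j=n\ \ (j\ge3),$$
$$D_1=\{1\},\quad D_2=\{1,2\},\quad D_j=\{1,2,j\}\ \ (j\ge3).$$

The symbol is stored in coordinate $j$. The other coordinates of $D_j$ are temporary. They spread the symbols apart, so that $f$ can have a sharp crease at each one.

**Lemma 3.** *For each $j$ there are points $u_{j,k}\in[1,2]^{D_j}$, $0\le k<M_j$, with*

$$u_{j,k}(j)=1+k/M_j\qquad\text{and}\qquad\|u_{j,k}-u_{j,k'}\|^2\ge\eta\,|k-k'|.$$

*Proof.* Let $\Delta=|k-k'|\ge1$ and $Q=\sqrt n$. For $j=1$ the squared distance is $\Delta^2/n$.

For $j=2$, let the first coordinate be $1+(k\bmod Q)/Q$. If $\Delta\le Q/2$, this coordinate contributes at least $\Delta^2/n$. Otherwise the second coordinate contributes $\Delta^2/n^{3/2}\ge\Delta/(2n)$.

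For $j\ge3$, define for $v\in\{0,1\}^h$

$$\phi(v)=\frac1h\sum_{l=1}^h v_l\,(h-l+1)\,2^{-l}\in[0,1].$$

If two strings first differ in position $l$, their values differ by at least $[(h-l+1)-(h-l)]2^{-l}/h=2^{-l}/h$. Write $k$ with $h$ digits in base 4, most significant first, and write digit $l$ as $2v_l+v_l'$ with $v_l,v_l'\in\{0,1\}$. Let the first two coordinates of $u_{j,k}$ be $1+\phi(v)$ and $1+\phi(v')$. If $k$ and $k'$ first differ in digit $l$, then $\Delta<4^{h-l+1}$, and the squared distance is at least $4^{-l}/h^2\ge\eta\Delta$. □

**States and scales.** There is a common state $*$, and there are $d$ rare states $(i,s)$ with $1\le i\le m$ and $1\le s\le J$. The initial belief is $e_*$. Define $t_1\le\dots\le t_J$ by

$$t_J=\frac1{6m},\qquad \sqrt{12\,m\,t_j}=\frac{t_{j+1}}{24J^2n}\quad(j<J). \tag{6}$$

For $s\in D_j$, level $j$ uses coordinate $s$ at scale $t_{j,s}=t_sL^{s-j}\le t_j$. Its view of track $i$ is the vector

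$$\xi^{j,i}(b)=\big(b(i,s)/t_{j,s}\big)_{s\in D_j}.$$

**Writes.** There is a write $W_{j,\mathbf k}$ for every level $j$ and every $\mathbf k\in\{0,\dots,M_j-1\}^m$. Let $S_j=\{(i,s):s\in D_j\}$. From any state, the process moves to $(i,s)\in S_j$ with probability $t_{j,s}\,u_{j,k_i}(s)$. These probabilities sum to at most $6mt_j\le1$. With the remaining probability, the process moves to $*$ if it is in $S_j$, and stays where it is otherwise.

Two properties follow for $x=pW_{j,\mathbf k}$. First, $\xi^{j,i}(x)=u_{j,k_i}$ for all $i$, whatever the belief $p$. Second,

$$p(i,s)\le t_{j,s}\ \text{ for all }(i,s)\in S_j\quad\Longrightarrow\quad x\ge(1-6mt_j)\,p. \tag{7}$$

**Guesses.** For $\sigma\in\{-1,0,1\}$ and $\xi\in\mathbb R^{D_j}$, let

$$\psi_{j,k,\sigma}(\xi)=24j+2u_{j,k}\cdot\xi-\|u_{j,k}\|^2+\sigma\eta M_j\big(\xi(j)-u_{j,k}(j)\big)-6\sum_{s\in D_j}\xi(s).$$

Since $\eta M_j\le1/16$, every partial derivative of this affine function lies in $[-5,-1]$, and its value at $0$ lies in $[0,24j]$. The guesses are the zero function and the functions

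$$\alpha_{j,\mathbf k,\boldsymbol\sigma}(b)=\sum_{i=1}^m\psi_{j,k_i,\sigma_i}\big(\xi^{j,i}(b)\big),\qquad\boldsymbol\sigma\in\{-1,1\}^m .$$

They have the form required in Section 3.

Finally, define the *reading* $\rho_{j,i}(b)=M_j\big(b(i,j)/t_j-1\big)$. It equals $k_i$ just after the write $W_{j,\mathbf k}$. The next lemma shows that we have a write–guess system, and that an interpolation which disturbs these readings increases the gap.

**Lemma 4.** *For $W=W_{j,\mathbf k}$, the value $f(pW)$ is a constant $f_W$ independent of $p$. If $q$ is a random belief with mean $pW$, then*

$$E[f(q)]-f_W\ \ge\ \eta\sum_{i=1}^mE\,|\rho_{j,i}(q)-k_i|. \tag{8}$$

*Proof.* Let $x=pW$. We compare the guesses at $x$ one track at a time. Fix $i$ and write $k=k_i$ and $u=u_{j,k}$. The summand with the correct level and symbol equals

$$24j+\sum_{s\in D_j}\big(u(s)^2-6u(s)\big)\ \ge\ 24(j-1)\ \ge\ 0.$$

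No other summand is larger:

- At level $j$ with symbol $k'$, the value changes by $-\|u-u_{j,k'}\|^2\pm\eta(k-k')$, which is at most $0$ by Lemma 3.
- At a level $j'<j$, the value is at most $24j'\le24(j-1)$.
- At a level $j'>j$, the first coordinate of $\xi^{j',i}(x)$ is at least $t_{j,1}/t_{j',1}\ge L$. So the value is at most $24J-L\le0$.

Let $\bar\alpha$ be the affine function obtained from $\alpha_{j,\mathbf k,\boldsymbol\sigma}$ by setting $\boldsymbol\sigma=0$. We have shown that $f(x)=\bar\alpha(x)$, and this does not depend on $p$. Maximizing over $\boldsymbol\sigma$ gives

$$f(q)\ge\bar\alpha(q)+\eta\sum_i|\rho_{j,i}(q)-k_i|$$

for every $q$. Taking expectations proves (8). □

**Theorem 1.** *Let $\gamma\in(0,1)$, $J\ge2$, $m\ge1$, $d=mJ$ and $n=4^h$ with $h\ge2$ even. The CPOMDP above is normal. It has $d+1$ states, one observation, $O(J^22^mn^{2m})$ actions and one constraint, with bound $c\ge(dn)^{-O(2^J)}$. The implied constants are absolute. It satisfies*

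$$N_*(0)\le(d+1)(Jn^m+1),$$

$$N_E(\epsilon)\ge\tfrac12\,n^{\,d-3m/4}\qquad\text{for all }\ \epsilon\le\frac{\gamma^J}{6912\,d\,h^2n}.$$

*Proof.* There are at most $Jn^m$ writes and $J(2n)^m+1$ guesses. By (6), $t_1\ge(dn)^{-O(2^J)}$. Also $\ell_\alpha(s)\le5L^J/t_1$, so (3) gives the bound on $c$.

For the bound on $N_*$, take the corners together with the rows of all writes. For each successor $x$, fix a representation $x=pW$ and give weight $p(s)$ to row $s$ of $W$. On each of these rows $f$ equals $f_W=f(x)$. The gap is therefore zero by Lemma 2.

Now let $\hat B$ be any belief set with Euclidean gap at most $\gamma^J/(6912\,dh^2n)=\gamma^J\eta/(72L)$. Choose symbol vectors $\mathbf k_J,\dots,\mathbf k_1$ independently and uniformly. In the first $J$ steps of the approximate MDP, apply $W_{J,\mathbf k_J},\dots,W_{1,\mathbf k_1}$ in this order. Let $p_{J+1}=b_0$, and let $p_j\in\hat B$ be the belief after the write of level $j$ and its interpolation. We show that $p_1$ usually determines all the symbols.

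*Step 1: each symbol is stored.* Lemmas 2 and 4 give

$$\frac{\gamma^J\eta}{3L}\sum_{j,i}E|\rho_{j,i}(p_j)-k_{j,i}|\ \le\ \hat V-V^*\ \le\ \frac{\gamma^J\eta}{72L}.$$

So the sum is at most $1/24$. By Markov's inequality, except with probability at most $1/6$,

$$|\rho_{j,i}(p_j)-k_{j,i}|<1/4\qquad\text{for all }j,i. \tag{9}$$

*Step 2: later writes remove almost no mass from any state.* For $j<J$, let $F_j$ be the event that $p_{j+1}$ satisfies the premise of (7). Consider $(i,s)\in S_j$.

If $s\le2$, then $s\in D_{j+1}$. Interpolation preserves means, so $E\,p_{j+1}(i,s)\le2t_{j+1,s}=2t_{j,s}/L$. The premise fails at this state with probability at most $2/L$.

If $s=j\ge3$, no earlier write leads into $(i,s)$. Interpolation preserves zero coordinates, so $p_{j+1}(i,s)=0$.

Hence all the events $F_j$ hold, except with probability at most $4mJ/L=1/6$.

*Step 3: the stored symbols survive.* Condition on $\mathbf k_j$ and on any value of $p_{j+1}$ for which $F_j$ holds. Since $p_{j+1}\in\hat B$, we can combine (7), Lemma 1 and (6) to get

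$$E\|p_j-p_{j+1}\|\le\sqrt{12mt_j}=\frac{t_{j+1}}{24J^2n}.$$

So the probability that $F_j$ holds and $\|p_j-p_{j+1}\|>t_{j+1}/(4Jn)$ is at most $1/(6J)$. Over all $j<J$, these probabilities sum to at most $1/6$.

With probability at least $1/2$, none of the exceptions in the three steps occurs. In that case, for every $j$,

$$\|p_1-p_j\|\le\sum_{l<j}\frac{t_{l+1}}{4Jn}\le\frac{t_j}{4n},$$

and hence $|\rho_{j,i}(p_1)-\rho_{j,i}(p_j)|\le1/4$. Together with (9), this shows that rounding the readings of $p_1$ recovers every $k_{j,i}$.

The rounded readings take at most $|\hat B|$ joint values. The symbols are uniform over $(M_1\cdots M_J)^m=n^{m(J-3/4)}$ possibilities. Therefore $|\hat B|\ge\frac12n^{d-3m/4}$. □

Given a small $\epsilon$, take the largest $n$ that the theorem allows, so that $n=\Theta\big(1/(\epsilon\log^2(1/\epsilon))\big)$. With $m=1$ we obtain, for every $d\ge2$,

$$N_E(\epsilon)=\tilde\Omega\big(\epsilon^{-(d-3/4)}\big),\qquad N_*(0)=O(1/\epsilon),\qquad c\ge\epsilon^{O(2^d)}. \tag{10}$$

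The power of $\epsilon$ in the cost bound need not grow with the number of states. For any fixed $J$ and any multiple $d$ of $J$, the theorem gives the exponent $(1-\frac3{4J})d$ with $c\ge(\epsilon/d)^{O(2^J)}$.

Choosing another distance in advance does not remove the difficulty.

**Corollary 1.** *Replace $\|q-x\|^2$ in (1) by any continuous function $\Phi(x,q)$ on pairs of beliefs that is zero when $q=x$ and positive otherwise. With scales $t_j$ that depend on $\Phi$, Theorem 1 still holds, except for its estimate of $c$.*

*Proof.* In the setting of Lemma 1, $\|x-p\|\le2\theta$, and the optimal objective is at most $\Phi(x,p)+\theta\max\Phi$. This tends to zero with $\theta$, uniformly in $x$, $p$ and $\hat B$. By compactness, $\Phi$ has a positive minimum on $\{\|q-x\|\ge\delta\}$ for each small $\delta>0$. Hence $E\|q-p\|\le\omega(\theta)$ for a function $\omega$ that depends only on $\Phi$ and tends to zero with $\theta$. In place of (6), choose $0<t_j\le t_{j+1}$ with $\omega(6mt_j)\le t_{j+1}/(24J^2n)$. The rest of the proof is unchanged. □

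## 5 Constant Cost Bounds

A weaker separation holds without a small cost bound. It applies Lemma 1 only once, to the initial belief, but it uses exponentially many actions.

**Theorem 2.** *For all $\gamma\in(0,1)$ and integers $m,M\ge2$, there is a normal CPOMDP with $2m$ states, $O(2^mM^{2m})$ actions, one observation and one constraint with $c\ge1/2$, such that*

$$N_*(0)\le m(M+2)+1,\qquad N_E(\epsilon)\ge\tfrac12M^m\quad\text{for all }\ \epsilon\le\frac{\gamma}{10^5m^5M^2}.$$

*Proof.* The states are $(i,0)$ and $(i,1)$ for $1\le i\le m$, and $b_0$ is uniform on the states $(i,0)$. For a belief $b$, write $y_i=b(i,1)$ and $v_i=b(i,0)+b(i,1)$. Let $\theta=1/(32m^2)$ and $\delta=\theta/M$.

For $\mathbf k\in\{1,\dots,M\}^m$, let $x_{\mathbf k}$ be the belief with $v_i=1/m$ and $y_i=\delta k_i/m$. The write $W_{\mathbf k}$ has all rows equal to $x_{\mathbf k}$. The nonzero guesses are

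$$\alpha_{\mathbf k,\boldsymbol\sigma}(b)=1+\sum_i\big[2\delta k_iy_i-\delta^2k_i^2v_i+\sigma_i\delta(y_i-\delta k_iv_i)\big],\qquad\boldsymbol\sigma\in\{-1,1\}^m.$$

Their values at the corners lie in $[0,2]$, so each can be written as $2-\ell\cdot b$ with $0\le\ell\le2$. Taking $L=2$ in (3) gives $c\ge1/2$.

Suppose that $y_i=\delta k_iv_i$ for all $i$. Then summand $i$ of $\alpha_{\mathbf k',\boldsymbol\sigma}$ is

$$\delta^2v_i\big[k_i^2-(k_i-k_i')^2+\sigma_i(k_i-k_i')\big]\le\delta^2v_ik_i^2,$$

with equality when $k_i'=k_i$. So $f=1+\delta^2\sum_iv_ik_i^2$ is affine on this set of beliefs. The belief $x_{\mathbf k}$ is the average of the $m$ members of the set that have $v_i=1$ for some $i$. Over all $\mathbf k$ there are only $mM$ such beliefs. Together with the corners and $b_0$, they give gap zero by Lemma 2.

Now suppose that $\hat B$ has Euclidean gap at most $\gamma/(10^5m^5M^2)\le\gamma\delta^2/(96m)$. Apply $W_{\mathbf k}$ for a uniform $\mathbf k$, and let $q$ be the interpolated belief. Maximizing over $\boldsymbol\sigma$ as in Lemma 4 and applying Lemma 2, we find that the coordinates of $q$ satisfy

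$$\frac{\gamma\delta}{6}\,E\sum_i|y_i-\delta k_iv_i|\le\frac{\gamma\delta^2}{96m}.$$

So $\sum_i|y_i-\delta k_iv_i|<\delta/(4m)$ with probability at least $3/4$.

Since $x_{\mathbf k}\ge(1-\theta)b_0$, Lemma 1 gives $E\|q-b_0\|^2\le2\theta$. If some $v_i<1/(2m)$, then $\|q-b_0\|^2>1/(4m^2)$, which has probability at most $1/4$. Thus, with probability at least $1/2$, rounding $y_i/(\delta v_i)$ recovers every $k_i$. It follows that $|\hat B|\ge M^m/2$. □

With $M=2$, the theorem separates $O(|S|)$ beliefs from $2^{\Omega(|S|)}$ beliefs, at an accuracy that is inverse polynomial in $|S|$.

## 6 Upper Bounds on the Belief Set

We now compare (10) with what is achievable for every normal CPOMDP. In this section $\epsilon,c\in(0,1]$, all cost bounds are at least $c$, and

$$\Lambda=H^2/c,\qquad\lambda=\log\frac2{c\epsilon}.$$

The numbers of actions, observations and constraints are arbitrary. The first step reduces the gap to the interpolation error of a single convex function.

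**Lemma 5.** *There is a set $\mathcal A\subseteq[-\Lambda,H]^S$ such that $V(x)=\sup_{\alpha\in\mathcal A}\alpha\cdot x$ is nonnegative for $x\ge0$ and has the following properties.*

*(i) If $\sum_qw(q,x)V(q)\le V(x)+\epsilon/H$ for all beliefs $x$, then the gap is at most $\epsilon$.*

*(ii) If two beliefs satisfy $x'\ge(1-\theta)x-\zeta\mathbf 1$ with $\theta\in[0,1]$ and $\zeta\ge0$, then $V(x')\le V(x)+H\theta+2\Lambda|S|\zeta$.*

*Proof.* Policies can be mixed, so the achievable vectors of reward and costs form a convex set. The costless policy is strictly feasible. Lagrange duality therefore gives $z\ge0$ with

$$V^*=\sum_kz_kc_k+V(b_0),$$

where $V$ is the optimal value function for the reward $R-\sum_kz_kC_k$. The costless policy shows that $V\ge0$, so $\sum_kz_k\le V^*/c\le H/c$. We can thus take $\mathcal A$ to be the set of value vectors of all policies for this reward.

Under the hypothesis of (i), $V$ satisfies the Bellman inequalities of the approximate MDP for this reward, up to an error of $\epsilon/H$ per step. So every policy of that MDP has penalized return at most $V(b_0)+\epsilon$. If it is feasible, its reward is at most $V^*+\epsilon$.

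For (ii), the vector $x'-(1-\theta)x$ has negative mass at most $|S|\zeta$ and positive mass at most $\theta+|S|\zeta$. The claim follows from $V((1-\theta)x)\le V(x)$ and $H\le\Lambda$. □

For unrestricted weights we use a classical approximation bound (Dudley 1974; Bronshtein and Ivanov 1975). We include a proof of the form that we need.

**Lemma 6.** *Let $F:[0,3]^r\to[0,1]$ be convex and continuous, and let $\delta\in(0,1]$. There is a set $P\subset[0,3]^r$ of $O_r(\delta^{-r})$ points such that every $y\in[1,2]^r$ is the mean of a distribution on $P$ with $E\,F\le F(y)+\delta^2$.*

*Proof.* Let $\operatorname{prox}(v)$ minimize $F(p)+\frac12\|p-v\|^2$ over $[0,3]^r$. Both $\operatorname{prox}(v)$ and $v-\operatorname{prox}(v)$ are 1-Lipschitz in $v$, and the latter is a subgradient of $F$ at the former. Let $P$ consist of the vertices of the cube and the image under $\operatorname{prox}$ of a $\delta$-net of $[-1,4]^r$.

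By LP duality, it suffices to show that $A(y)\le F(y)+\delta^2$ for every affine $A$ with $A\le F$ on $P$. Let $g$ be the gradient of $A$. If $\|g\|_1\ge1$, the vertex $p$ that maximizes $A$ gives $A(y)\le A(p)-\|g\|_1\le0$.

Otherwise let $x$ maximize $A-F$, so that $x=\operatorname{prox}(x+g)$. Take a net point $v$ within $\delta$ of $x+g$, and put $p=\operatorname{prox}(v)$ and $g'=v-p$. Then

$$(A-F)(y)\le(A-F)(x)\le(A-F)(p)+(g-g')\cdot(x-p)\le\delta^2.\qquad□$$

**Theorem 3.** *For fixed $d$ and $\gamma$, every normal CPOMDP with cost bounds at least $c$ has $N_*(\epsilon)=O(\epsilon^{-d/2}\lambda^d)$.*

*Proof.* Let $\zeta=\epsilon/(6H\Lambda|S|)$. Given a belief $x$, assign the mass of each coordinate smaller than $\zeta$ to its corner, and let $x'$ be the normalized remainder. The corners receive weight at most $|S|\zeta$, and $x'\ge x-\zeta\mathbf 1$. By Lemma 5(ii), this split raises the mean of $V$ by at most $3\Lambda|S|\zeta=\epsilon/(2H)$.

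Let $s_0$ maximize $x'(s)$. Summing over the $r\le d$ other states in the support of $x'$, we can write

$$x'/x'(s_0)=e_{s_0}+\sum_sa_sy_se_s,$$

where $y\in[1,2]^r$ and each $a_s$ is a power of two in $[\zeta/2,1/2]$. There are $O(\lambda^d)$ choices of $s_0$, the support and the $a_s$. For each choice, the function $y\mapsto V(e_{s_0}+\sum_sa_sy_se_s)$ is convex and continuous on $[0,3]^r$, with values in $[0,2H|S|]$.

Lemma 6 now gives $O(\epsilon^{-d/2})$ nonnegative vectors $p_l$ for each choice. Some convex combination $\sum_l w_lp_l$ of them equals $x'/x'(s_0)$ and overestimates $V$ by at most $\epsilon/(2H)$. Store the beliefs $p_l/\|p_l\|_1$ and give them the weights $x'(s_0)\,w_l\|p_l\|_1$. By homogeneity of $V$, they interpolate $x'$ with error at most $\epsilon/(2H)$. Add $b_0$ and the corners, and apply Lemma 5(i). □

The Euclidean case needs more care, because the weights are no longer ours to choose. We use a geometric grid in orthogonal coordinates, where the solutions of (1) can be identified.

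**Theorem 4.** *For fixed $d$ and $\gamma$, every normal CPOMDP with cost bounds at least $c$ has $N_E(\epsilon)=O(\epsilon^{-d}\lambda^d)$.*

*Proof.* Number the states $1,\dots,d+1$, and let $g_j$ be uniform on $\{j+1,\dots,d+1\}$ for $0\le j\le d$. The vectors $g_{j-1}-g_j$ are pairwise orthogonal. The *sorted* beliefs, those with nondecreasing coordinates, are exactly the points

$$b_u=g_d+\sum_{j=1}^du_j\,(g_{j-1}-g_j),\qquad0\le u_1\le\dots\le u_d\le1.$$

With $u_0=0$ and $u_{d+1}=1$, we have $b_u(s)=\sum_{j\le s}(u_j-u_{j-1})/(d+2-j)$. This formula and summation by parts give

$$b_u(s)\ge u_s/|S|,\qquad|b_u(s)-b_{u'}(s)|\le2\max_{j\le s}|u_j-u_j'|. \tag{11}$$

*The grid.* Let $\theta=\epsilon/(8|S|H^2)$ and $\zeta=\epsilon/(16|S|H\Lambda)$. Let $U$ contain $0$ and the powers $1,(1+\theta)^{-1},(1+\theta)^{-2},\dots$ down to the first one below $\zeta$. Add to $U$ the $u$-coordinates of the sorted version of $b_0$. The points of $U$ cut $[0,1]$ into cells, and a cell with left end $a$ has length at most $\theta a+\zeta$.

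Let $\hat B$ consist of all coordinate permutations of the sorted beliefs $b_u$ with $u\in U^d$. It contains $b_0$ and the corners, and it has $O((\lambda/\epsilon)^d)$ members. If $b_u$ and $b_{u'}$ are sorted, and $u_j$ and $u_j'$ lie in a common closed cell for each $j$, then (11) gives

$$b_{u'}\ge(1-2|S|\theta)\,b_u-2\zeta\mathbf 1. \tag{12}$$

*The Euclidean weights.* By symmetry it suffices to consider a sorted belief $x=b_u$. Let $I_j$ be the cell containing $u_j$, taking the right one if there are two. Let $y$ be the sorted belief whose $u$-coordinates are the midpoints of the $I_j$.

Draw one uniform threshold in $[0,1]$. Round each $u_j$ to the right end of $I_j$ if its relative position in $I_j$ exceeds the threshold, and to the left end otherwise. This preserves both order and means, so it gives a distribution on $\hat B$ with mean $x$. By orthogonality, all its points are at the same distance $r$ from $y$, and no sorted point of $\hat B$ is closer to $y$. By the rearrangement inequality, no other point of $\hat B$ is closer either. So, by (2), every solution of (1) is supported on points $q$ with $\|q-y\|=r$.

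*The error.* The sorted version of such a $q$ is also at distance $r$ from $y$. It is therefore $b_{u'}$ with $u_j'\in I_j$ for all $j$. Equality in the rearrangement inequality means that $q$ is obtained from $b_{u'}$ by a permutation that fixes $y$. Hence (12) gives

$$q\ge(1-2|S|\theta)\,y-2\zeta\mathbf 1,\qquad y\ge(1-2|S|\theta)\,x-2\zeta\mathbf 1 .$$

Applying Lemma 5(ii) twice,

$$V(q)\le V(x)+4|S|H\theta+8\Lambda|S|\zeta=V(x)+\epsilon/H.$$

Lemma 5(i) completes the proof. □

To summarize, fix $d\ge2$, $\gamma$ and a sufficiently large constant $a=a(d)$, and consider the normal CPOMDPs with cost bounds at least $\epsilon^a$. Up to logarithms, their worst-case exponent lies between $d-3/4$ and $d$ with Euclidean weights. With unrestricted weights it is at most $d/2$.

## 7 Related Work

Upper bounds by belief interpolation go back to Lovejoy (1991), who used regular grids. Hauskrecht (2000) discusses general point sets and weights that minimize the interpolated value. Helmeczi, Kavaklioglu, and Cevik (2022) use value-based weights in linear programs for CPOMDPs and compare their method with CALP experimentally. The small exact set in Theorem 1 consists of the corners and their one-step successors, a choice studied for unconstrained POMDPs by Krale et al. (2025). To our knowledge, no earlier result separates Euclidean from unrestricted weights when each is given its best belief set. Our lower bounds do not apply to value-based weights or to column generation (Walraven and Spaan 2018).

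The solutions of (1) are barycentric coordinates in Delaunay triangulations, or mixtures of them in case of ties (Rajan 1994). The same operation underlies dual quantization (Pagès and Wilbertz 2012). For a given point set, triangulations adapted to the function can interpolate better (Dyn, Levin, and Rippa 1990). The closest precedent for our lower bound is the planar example in which a conforming Delaunay triangulation needs quadratically many points, because each vertex propagates across many parallel segments (see Edelsbrunner and Tan 1993; Bishop 2016). Section 4 iterates such a propagation through all coordinates and makes it tolerate approximation error.

The code in Lemma 3 is a Cantor-type construction in the spirit of Whitney (1935). Theorem 3 applies the classical convex approximation bound on dyadic boxes. The rounding in Theorem 4 is that of the Freudenthal triangulation used by Lovejoy, applied here in orthogonal coordinates.

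## 8 Conclusion

We showed that better belief generation alone cannot bring CALP close to the best interpolation bounds. With a fixed number of states and a polynomially small cost bound, Euclidean weights can require $\tilde\Omega(\epsilon^{-(d-3/4)})$ beliefs on a problem where $O(1/\epsilon)$ beliefs give the exact value. Replacing the Euclidean distance by another fixed continuous distance does not help when cost bounds may be arbitrarily small.

Three questions remain open. The first is the exact Euclidean exponent between $d-3/4$ and $d$. The second is whether the worst-case Euclidean exponent exceeds $d/2$ for constant cost bounds, since Theorem 2 gives a separation only on particular problems. The third is algorithmic. Theorem 3 builds its beliefs and weights from the optimal penalized value function, and it would be useful to attain the same rate without knowing that function.

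## References

Altman, E. 1999. *Constrained Markov Decision Processes*. Chapman & Hall/CRC.

Bishop, C. J. 2016. Nonobtuse triangulations of PSLGs. *Discrete & Computational Geometry* 56.

Bronshtein, E. M., and Ivanov, L. D. 1975. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* 16.

Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10.

Dyn, N.; Levin, D.; and Rippa, S. 1990. Data dependent triangulations for piecewise linear interpolation. *IMA Journal of Numerical Analysis* 10.

Edelsbrunner, H., and Tan, T. S. 1993. An upper bound for conforming Delaunay triangulations. *Discrete & Computational Geometry* 10.

Hauskrecht, M. 2000. Value-function approximations for partially observable Markov decision processes. *Journal of Artificial Intelligence Research* 13.

Helmeczi, R. K.; Kavaklioglu, C.; and Cevik, M. 2022. Linear programming-based solution methods for constrained partially observable Markov decision processes. arXiv:2206.14081.

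Isom, J. D.; Meyn, S. P.; and Braatz, R. D. 2008. Piecewise linear dynamic programming for constrained POMDPs. In *AAAI*.

Krale, M.; Koops, W.; Junges, S.; Simão, T. D.; and Jansen, N. 2025. Tighter value-function approximations for POMDPs. arXiv:2502.06523.

Lovejoy, W. S. 1991. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research* 39.

Pagès, G., and Wilbertz, B. 2012. Intrinsic stationarity for vector quantization: Foundation of dual quantization. *SIAM Journal on Numerical Analysis* 50.

Poupart, P.; Malhotra, A.; Pei, P.; Kim, K.-E.; Goh, B.; and Bowling, M. 2015. Approximate linear programming for constrained partially observable Markov decision processes. In *AAAI*.

Rajan, V. T. 1994. Optimality of the Delaunay triangulation in $\mathbb R^d$. *Discrete & Computational Geometry* 12.

Walraven, E., and Spaan, M. T. J. 2018. Column generation algorithms for constrained POMDPs. *Journal of Artificial Intelligence Research* 62.

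Whitney, H. 1935. A function not constant on a connected set of critical points. *Duke Mathematical Journal* 1.
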